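# Compatible Function Approximation Does Not Suffice for Sample-Efficient Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for natural actor-critic (NAC) with a general smooth policy class rest on two kinds of hypotheses: the compatible features approximate the advantage function, and the data are sufficiently exploratory. For fixed linear features, accurate approximation of all action values is known to make the second kind unnecessary. This paper shows that time-varying compatible features give no such benefit. For any $K$ goal-reaching tasks with arbitrary uniformly mixing dynamics, we construct one smooth policy class with $d=\mathcal O(\log K\log(1/\delta))$ parameters whose compatible approximation error is at most $\delta$. The bound holds in every task, at every state-action pair of that task, and at every parameter in $\mathbb R^d$, with polynomially bounded scores and critic weights. Consequently, for any inverse-polynomial $\delta$, however small, the minimax sample complexity under compatibility alone is $\exp(\widetilde\Theta(\min\{d,\tau\log|\mathcal A|\}))$, where $\tau$ is the mixing time and $\mathcal A$ is the action set. This is the cost of exhaustive search, although NAC with an exact critic solves the same problems in polynomially many iterations.

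## 1 Introduction

A natural actor-critic (NAC) method fits the advantage function of its current policy $\pi_\omega$ by a linear combination of the scores $\phi_\omega=\nabla_\omega\log\pi_\omega$. It then uses the fitted coefficients as its update direction (Kakade, 2001; Peters & Schaal, 2008). These *compatible* features (Sutton et al., 1999; Konda & Tsitsiklis, 2003) are available for any differentiable policy. Unlike the features of a conventional linear critic, they change whenever the actor moves.

Wang et al. (2024) showed that this motion can be tracked along one Markovian trajectory. Their single-loop NAC has optimality gap $\epsilon+\mathcal O(\sqrt{\varepsilon_{\rm actor}})$ after $\widetilde{\mathcal O}(\epsilon^{-3})$ samples, where $\varepsilon_{\rm actor}$ is the compatible approximation error. The result also needs two exploration conditions: a concentrability bound $C_\infty$ and a lower bound $\lambda_{\min}$ on the Fisher matrix. Such conditions are restrictive. Naskar et al. (2026) proved that uniform bounds on the Fisher matrix and on the transferred approximation error already place every policy within the error floor.

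With fixed features, a better algorithm can remove the exploration conditions. If the features approximate the action values of all policies to a suitable inverse-polynomial accuracy, then polynomially many online samples suffice (Weisz et al., 2023). A compatible critic also solves a $d$-dimensional linear regression at every moment. It is therefore natural to ask whether a small compatible approximation error is enough by itself. We show that it is not, even when the error is superpolynomially small and is controlled uniformly.

### 1.1 Challenges and Contributions

**Table 1.** Comparison of sample complexity. $H$ is the horizon in the episodic results.

| Reference | Features | Approximation condition | Further condition | Sample size |
|---|---|---|---|---|
| Wang et al. (2024) | time-varying | $\varepsilon_{\rm actor}$ | $C_\infty$, $\lambda_{\min}$ | $\widetilde{\mathcal O}(\epsilon^{-3})$ |
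| Ganesh et al. (2025) | time-varying | transferred and critic errors | $\lambda_{\min}$ | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Naskar et al. (2026) | time-varying | one-sided error | exploratory conditioning | $\widetilde{\mathcal O}(\epsilon^{-2})$ |
| Weisz et al. (2023) | fixed | inverse-polynomial error | none | polynomial |
| Du et al. (2020) | fixed | error of order $\sqrt{H/d}$ | none | $2^{\Omega(H)}$ |
| This paper | time-varying | error below $d^{-k}$, any fixed $k$ | none | $\exp(\widetilde\Theta(\min\{d,\tau\log\lvert\mathcal A\rvert\}))$ |

Our main result is a representation theorem (Theorem 1). Every finite family of uniformly mixing goal-reaching tasks is compatible with a single smooth policy class of logarithmic dimension. The transition kernels need not be related to one another in any way.

This yields a lower bound for all algorithms (Theorem 2). For example, there are problems with two actions, mixing time $\mathcal O(H)$, dimension $\mathcal O(H^2)$ and $\varepsilon_{\rm actor}\le H^{-2H}$ that require $\Omega(2^H)$ samples. Theorem 3 determines the minimax exponent up to a logarithmic factor. Proposition 2 confirms that the motion of the features is responsible, since fixed features of the same accuracy need exponential dimension on these problems.

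There are two obstacles to Theorem 1. The first concerns rank. At any one parameter, the advantage functions of exponentially many tasks must lie near a $d$-dimensional space.

The second concerns memory, and it arises because compatibility is required at every parameter. Compatibility with a task allows the actor to follow the natural gradient flow of that task. The actor can therefore follow one task for a while, then another, and so on. Each task leaves a mark on the policy, and later tasks must preserve it. A $d$-dimensional class cannot hold $K$ independent marks.

We overcome the second obstacle with a cyclic buffer whose position is determined by the logarithm of a radius in parameter space. A buffer entry is overwritten only when its influence on the policy is negligible. Each task has a gate that silences its advantage function until the newest entries belong to it. The main step is to show that, from every parameter, this gate can be opened at unit speed with negligible effect on the rest of the policy.

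### 1.2 Related Work

**Natural actor-critic analyses.** Agarwal et al. (2021) related the performance of natural policy gradient to the compatible approximation error. Later bounds for general classes assume a non-degenerate Fisher matrix (Liu et al., 2020; Fatkhullin et al., 2023; Wang et al., 2024; Ganesh et al., 2025) or a well-conditioned exploratory regression (Naskar et al., 2026). Feng et al. (2021) add exploration bonuses to NAC, and their bound depends on the eluder dimension of the whole critic class. Our results show that some hypothesis beyond compatibility is unavoidable.

**Exploration with fixed features.** Polynomial bounds without coverage are known for linear MDPs (Jin et al., 2020), including for policy-based methods (Agarwal et al., 2020; Lin et al., 2026). They are also known when all action-value functions are linear (Weisz et al., 2023; Ke et al., 2026).

**Lower bounds.** Realizability of the optimal value function alone permits exponential lower bounds (Krishnamurthy et al., 2016; Weisz et al., 2021). Those results do not require the critic to be accurate for suboptimal policies. The closest earlier result is that of Du et al. (2020), whose features are accurate for all policies up to an error of order $\sqrt{H/d}$. For fixed features and a generative model, the error is amplified by a factor of order $\sqrt d$ and no more (Lattimore et al., 2020). We show that no polynomial amplification bound holds for compatible features. The hidden-leaf tree that we use is classical. What is new is the policy class.

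## 2 Preliminaries

**Markov decision processes.** We consider finite Markov decision processes (MDPs) with action set $\mathcal A=\{1,\dots,|\mathcal A|\}$, $|\mathcal A|\ge2$, transition kernel $P$ and rewards $r(s,a)\in[0,1]$. A stationary policy $\pi$ has state kernel $P_\pi$, stationary state distribution $d_\pi$, stationary state-action distribution $D_\pi$ and average reward $J(\pi)=\mathbb E_{D_\pi}[r]$. Its relative value functions satisfy
$$Q^\pi=r-J(\pi)+PV^\pi,\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$
They are defined up to a common additive constant. The advantage function is $A^\pi=Q^\pi-V^\pi$. We write $\pi^*$ for an optimal policy and $J^*$ for its average reward. Averaging the Bellman equation under $D_{\pi^*}$ gives
$$\mathbb E_{D_{\pi^*}}[A^\pi]=J^*-J(\pi).\tag{1}$$

**Natural actor-critic with compatible function approximation.** For a policy class $\{\pi_\omega:\omega\in\mathbb R^d\}$, let $\phi_\omega(s,a)=\nabla_\omega\log\pi_\omega(a|s)$. The critic seeks $\theta$ with $\phi_\omega^\top\theta\approx A^{\pi_\omega}$, and the actor moves from $\omega$ to $\omega+\beta\theta$. The error used by Wang et al. (2024) is
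$$\varepsilon_{\rm actor}=\sup_\omega\min_\theta\ \mathbb E_{D_{\pi_\omega}}\big[(A^{\pi_\omega}-\phi_\omega^\top\theta)^2\big].$$

**Learning model.** The policy class is defined on a known set of possible states. The states of the unknown MDP form a subset of it. The learner knows the whole class and all constants in the assumptions below, and has unlimited computation. It chooses actions adaptively along one trajectory and then outputs any stationary policy, which need not belong to the class. A policy $\pi$ is $\epsilon$-optimal if $J(\pi)\ge J^*-\epsilon$.

We write $\|\cdot\|$ for Euclidean and operator norms, and $\partial_v$ for the derivative in $\omega$ along a direction $v$.

## 3 Main Results

We use the following assumptions, with an integer $\tau\ge1$ and constants $C\ge1$ and $\delta\ge0$.

**Assumption 1** (Uniform mixing). Every stationary policy satisfies $\max_s\|P_\pi^\tau(s,\cdot)-d_\pi\|_1\le1/4$.

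**Assumption 2** (Smoothness and boundedness). For all $\omega\in\mathbb R^d$, all possible states $s$ and all actions $a$,
$$\|\phi_\omega(s,a)\|\le C,\qquad\|\nabla_\omega^2\log\pi_\omega(a|s)\|\le C,\qquad|\log\pi_0(a|s)|\le C.$$

**Assumption 3** (Uniform compatibility). For every $\omega\in\mathbb R^d$ there is $\theta(\omega)$ with $\|\theta(\omega)\|\le C$ such that, at every state-action pair of the MDP,
$$|A^{\pi_\omega}(s,a)-\phi_\omega(s,a)^\top\theta(\omega)|\le\delta.$$

Assumptions 1 and 2 imply the ergodicity and smoothness conditions in the NAC analysis of Wang et al. (2024). Assumption 3 implies $\varepsilon_{\rm actor}\le\delta^2$. It is much stronger than that bound, because one bounded critic is accurate under every distribution. Under these assumptions the optimization problem is easy, by the argument of Agarwal et al. (2021).

**Proposition 1.** *Suppose Assumptions 1–3 hold, and let $\epsilon\in(0,1]$. Set $\omega_0=0$ and $\omega_{t+1}=\omega_t+\beta\theta(\omega_t)$ with $\beta=\epsilon/C^3$. Then one of the first $\lceil2C^4/\epsilon^2\rceil$ iterates is $(\epsilon+\delta)$-optimal, and all of them have norm at most $3C^2/\epsilon$.*

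### 3.1 Compatibility with Arbitrary Dynamics

A *family of goal-reaching tasks* is a collection of MDPs $\{M_u:u\in\mathcal U\}$ of the following form.

- The state space of $M_u$ is $\mathcal S\cup\{g_u\}$. The set $\mathcal S$ is common to all tasks, and the goals $g_u\notin\mathcal S$ are distinct.
- The reward is $r(s,a)=\mathbf 1\{s=g_u,\ a=1\}$.
- The transition from $g_u$ does not depend on the action.

The transition kernels are otherwise arbitrary and may depend on $u$.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Consider any family of $K\ge2$ goal-reaching tasks that satisfy Assumption 1. Let $k\ge1$ be an integer, and let $n\ge\max\{2,\tau,\log_2K,\log_2|\mathcal A|\}$. Then there is one policy class on $\mathcal S\cup\{g_u:u\in\mathcal U\}$ that satisfies Assumption 2, and satisfies Assumption 3 in every task, with*
$$d\le c\,k\log_2K,\qquad C=(nk)^c,\qquad\delta=n^{-k}.$$

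None of these bounds depends on $|\mathcal S|$. The full proof is in Appendix B.

*Proof sketch.*

**Step 1 (Gates).** The policy has logits $z(\omega)$ on $\mathcal S$, and a logit $\ell_u(\omega)$ for action 1 at $g_u$. If $\ell_u$ is very negative, the reward of task $u$ is almost never collected, so its advantage function on $\mathcal S$ is negligible. We then call the gate of $u$ closed.

**Step 2 (Slots).** The parameter contains $\mathcal O(k)$ slots. Each holds a task label and a duration. The logits $z(\omega)$ are obtained by running the natural gradient flows of the labelled tasks for the given durations, oldest slot first.

**Step 3 (Recycling).** The slots age cyclically as the logarithm of a radius increases. The weight of a slot decays geometrically with its age, so the label of the oldest slot can be changed at negligible cost. Rescaling the coordinates as the radius grows preserves the contents of the other slots.

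**Step 4 (Opening a gate).** We define $\ell_u$ as a clock coordinate minus a penalty for labels that differ from $u$. At every parameter, we can increase $\ell_u$ by correcting a harmless label or by advancing the clock.

**Step 5 (Following a task).** When the gate is open, the newest slots carry the label $u$. Increasing one of their durations moves the policy along the advantage function of task $u$. Combining this direction with the one from Step 4 gives $\theta(\omega)$. ∎

### 3.2 Minimax Sample Complexity

We apply Theorem 1 to the following *tree tasks*. Fix $H\ge1$ and let $\gamma=H/(H+1)$. The set $\mathcal S$ consists of a sink and all words over $\mathcal A$ of length less than $H$. Tasks are indexed by a set $\mathcal U\subseteq\mathcal A^H$ of $K$ words.

At every step, the process restarts at the empty word with probability $1-\gamma$. Otherwise, the sink and the goal stay in place, and any other state has the action appended to it. Completing a word of length $H$ leads to $g_u$ if that word is $u$, and to the sink if it is not.

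Coupling two copies at the first restart gives $\|P_\pi^t(s,\cdot)-d_\pi\|_1\le2\gamma^t$. Hence Assumption 1 holds with $\tau=3(H+1)$. If $p_\pi(u)$ is the probability that $\pi$ spells $u$ in the absence of restarts, then
$$J(\pi)=\gamma^H\,p_\pi(u)\,\pi(1|g_u),\qquad J^*=\gamma^H\ge1/e.\tag{2}$$

**Theorem 2.** *Equip $K$ tree tasks with the policy class of Theorem 1, so that Assumptions 1–3 hold in each of them. Any algorithm that returns a $1/4$-optimal policy with probability at least $1/2$ in every task needs at least $K/2-3$ samples. This remains true if it may sample transitions from arbitrary states of $\mathcal S$.*

Take $|\mathcal A|=2$, $K=2^H$, $k=H$ and $n=3(H+1)$. Then $d$, $\tau$ and $C$ are polynomial in $H$, while $\varepsilon_{\rm actor}\le H^{-2H}$. Under Assumptions 1–3, no algorithm with polynomial sample size can therefore guarantee a gap of the form
$$\epsilon+\mathrm{poly}(d,\tau,C)\cdot\varepsilon_{\rm actor}^{\,a}$$
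for any fixed $a>0$. In particular, no modification of the algorithm of Wang et al. (2024) can keep their guarantee while dropping both exploration conditions.

**Remark 1.** The tasks can be placed on a common state space in two ways. One is to add the other goals to $M_u$ as unreachable states, which does not change $\varepsilon_{\rm actor}$. The other is to merge all goals into one state and reveal the function $\omega\mapsto\pi_\omega(\cdot|s)$ when $s$ is visited, as Weisz et al. (2023) do for features. In the second version, Assumption 3 holds at every state.

Let $T^*$ be the least $T$ with the following property. For every class with $d$ parameters that satisfies Assumption 2, some algorithm uses $T$ samples and returns a $1/4$-optimal policy with probability at least $1/2$ in every MDP that satisfies Assumptions 1 and 3.

**Theorem 3.** *There is an absolute constant $c_0$ such that the following holds. Let $k\ge1$ be an integer, $d\ge c_0k$ and $\tau\ge c_0$. Put $n=d\tau\lceil\log_2|\mathcal A|\rceil$, $C=n^{c_0}$ and $\delta=n^{-k}$. Then*
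$$\Omega\big(\min\{d/k,\ \tau\log|\mathcal A|\}\big)\ \le\ \log T^*\ \le\ \mathcal O\big(\min\{d\log n,\ \tau\log|\mathcal A|\}+\log n\big).$$

The upper bound comes from grid search and from importance sampling with uniformly random actions (Kearns et al., 1999). Both methods use compatibility only to know that a bounded region of the class contains a good policy. In the worst case, compatibility is thus worth essentially no more than that fact.

The next proposition shows why the features have to move. It applies to every log-linear class, with $D\le d$.

**Proposition 2.** *Let $|\mathcal A|=2$, $K=2^H$ and $0<\delta\le1/16$. Suppose a class satisfies Assumptions 2 and 3 in all $K$ tree tasks. Suppose also that, on $\mathcal S$, every function $\phi_\omega^\top\theta$ is the sum of a function of the state and a member of one fixed $D$-dimensional space. Then*
$$D\ge\min\{K/4,\ 1/(72\delta^2)\}.$$

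For $\delta=2^{-H}$, fixed features therefore need dimension $\Omega(2^H)$, whereas compatible features need only $\mathcal O(H^2)$.

## 4 Conclusion

A uniformly accurate compatible critic makes policy optimization easy, but it does not make exploration easy. Because its features move with the actor, it can represent arbitrary goal-reaching dynamics in logarithmic dimension. The minimax sample complexity under compatibility alone is that of exhaustive search, up to a logarithmic factor in the exponent.

Two limitations remain. Our policy class is built for the purpose, so the lower bound concerns the compatibility assumption and not any particular network architecture. Also, our error is positive, although superpolynomially small. We do not settle the case $\delta=0$.

# Appendix

## A Supporting Lemmas and Proofs for Propositions 1 and 2

### A.1 Supporting Lemmas

**Lemma 1.** *Suppose Assumption 1 holds and $W-P_\pi W+G=f$, where $W$ and $f$ are functions of the state and $G$ is a constant. Then $|G|\le\|f\|_\infty$ and $\max W-\min W\le6\tau\|f\|_\infty$.*

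*Proof.* Applying Assumption 1 repeatedly to centered functions gives
$$\|P_\pi^tf-d_\pi f\|_\infty\le4^{-\lfloor t/\tau\rfloor}\|f\|_\infty\qquad(t\ge\tau).\tag{3}$$
Averaging the equation under $d_\pi$ gives $G=d_\pi f$. Iterating it gives $W-d_\pi W=\sum_{t\ge0}(P_\pi^tf-G)$, whose norm is at most $(2\tau+\tau/3)\|f\|_\infty$. ∎

In particular, $\|A^\pi\|_\infty\le7\tau$ for every policy.

Now fix a goal-reaching task $M_u$. For logits $z\in\mathbb R^{\mathcal S\times\mathcal A}$, let $\pi^z$ be the softmax policy on $\mathcal S$. It determines the state chain, because the action at $g_u$ does not affect transitions.

Let $J_z^u$ and $V_z^u$ be the average reward and relative value function of this chain for the reward $\mathbf 1\{s=g_u\}$, normalized by $V_z^u(g_u)=0$. On $\mathcal S\times\mathcal A$, put $Q_z^u=PV_z^u-J_z^u$. Lemma 1 gives $\|Q_z^u\|_\infty\le7\tau$.

Suppose $\pi$ equals $\pi^z$ on $\mathcal S$ and $\pi(1|g_u)=p$. Its expected reward is then $p\,\mathbf 1\{s=g_u\}$, so
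$$A^\pi(s,a)=p\,\big(Q_z^u(s,a)-V_z^u(s)\big)\quad(s\in\mathcal S),\qquad A^\pi(g_u,a)=\mathbf 1\{a=1\}-p.\tag{4}$$

The vector field $z\mapsto Q_z^u$ is smooth and bounded. It therefore has a smooth flow $\Phi_t^u$, defined for all $t\in\mathbb R$. This is the tabular natural gradient flow. The next lemma bounds its derivatives uniformly in time. The proof uses the known connection between this flow and entropy-regularized Bellman equations (Neu et al., 2017; Müller & Montúfar, 2024).

**Lemma 2.** *Along any direction $(\dot t,\dot z)$ with $|\dot t|+\|\dot z\|_\infty\le1$, the first and second derivatives of $(t,z)\mapsto\Phi_t^u(z)$ have supremum norm at most $1575\tau^3$.*

*Proof.* Write $z_t=\Phi_t^u(z)$, and set
$$W=\int_0^tV^u_{z_{t'}}\,dt',\qquad G=\int_0^tJ^u_{z_{t'}}\,dt'.$$
Along the flow, the derivative of $\log\sum_ae^{z_t(s,a)}$ is $V^u_{z_t}(s)$. Integrating this identity, the flow equation and the Bellman equation at $g_u$ gives
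$$W(s)=\log\sum_ae^{z_t(s,a)}-\log\sum_ae^{z(s,a)}\quad(s\in\mathcal S),$$
$$z_t=z-G+PW,\qquad0=W(g_u)=t-G+PW(g_u).$$

Let dots denote derivatives along the given direction. Differentiating once and substituting for $\dot z_t$ gives
$$\dot W-P_{\pi^{z_t}}\dot W+\dot G=\begin{cases}\sum_a\big(\pi^{z_t}(a|s)-\pi^z(a|s)\big)\dot z(s,a),&s\in\mathcal S,\\ \dot t,&s=g_u.\end{cases}$$
The right side is at most 2 in absolute value, and $\dot W(g_u)=0$. Lemma 1 gives $|\dot G|\le2$ and $\|\dot W\|_\infty\le12\tau$. Hence $\|\dot z_t\|_\infty\le15\tau$.

Differentiating twice gives the same equation for $(\ddot W,\ddot G)$. Its right side is $0$ at $g_u$, and on $\mathcal S$ it is
$$\mathrm{Var}_{a\sim\pi^{z_t}(\cdot|s)}\big(\dot z_t(s,a)\big)-\mathrm{Var}_{a\sim\pi^z(\cdot|s)}\big(\dot z(s,a)\big).$$
This is at most $225\tau^2$ in absolute value. Since $\ddot z_t=-\ddot G+P\ddot W$, Lemma 1 gives $\|\ddot z_t\|_\infty\le7\tau\cdot225\tau^2$. ∎

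### A.2 Proofs for Propositions 1 and 2

*Proof of Proposition 1.* By Assumptions 2 and 3 and by (1),
$$\mathbb E_{D_{\pi^*}}\big[\log\pi_{\omega_{t+1}}-\log\pi_{\omega_t}\big]\ge\beta\big(J^*-J(\pi_{\omega_t})-\delta\big)-\beta^2C^3/2.$$
Sum over $t<T=\lceil2C^4/\epsilon^2\rceil$. The left side telescopes to at most $C$. The average optimality gap is therefore at most
$$\delta+\frac C{\beta T}+\frac{\beta C^3}2\le\delta+\epsilon.$$
Also, $\|\omega_t\|\le T\beta C\le3C^2/\epsilon$. ∎

*Proof of Proposition 2.* Consider the $K'=K/2$ tasks $u$ whose last letter is 1. They correspond one-to-one to the words $s$ of length $H-1$.

Proposition 1 with $\epsilon=1/16$ gives each task a $1/8$-optimal parameter $\omega_u$. By (2), $p=\pi_{\omega_u}(1|g_u)\ge1-e/8>1/2$. The value of the goal exceeds that of the sink by $p/(1-\gamma)$. Hence the contrast $A^{\pi_{\omega_u}}(s,1)-A^{\pi_{\omega_u}}(s,2)$ equals $pH\ge1/2$ if $s$ is the prefix of $u$, and equals $0$ at the other words of length $H-1$.

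Form the $K'\times K'$ matrix of the corresponding contrasts of the fitted critics. Functions of the state cancel in a contrast, so this matrix has rank at most $D$. Its entries are within $2\delta$ of the true contrasts. After rescaling its rows, we obtain a matrix $X$ with unit diagonal and off-diagonal entries at most $6\delta$ in absolute value. The trace bound for the rank (see Alon, 2009) gives
$$D\ge\frac{(\operatorname{tr}X)^2}{\|X\|_F^2}\ge\frac{K'}{1+36\delta^2K'}\ge\min\Big\{\frac K4,\frac1{72\delta^2}\Big\}.\qquad∎$$

## B Proof of Theorem 1

Let $m=\lceil\log_2K\rceil$, and identify $\mathcal U$ with a subset of $\{0,1\}^m$. Set
$$\kappa=n^{14},\qquad\Lambda=\kappa^2,\qquad\Gamma=17\Lambda^6.$$
Then $\kappa\ge1575\tau^3$. The number of slots is an integer $N\ge4$, chosen at the end. In this appendix, $\mathrm{poly}$ denotes a positive quantity bounded by $(\kappa N)^{c'}$ for an absolute constant $c'$, which may change from line to line.

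### B.1 The Policy Class

**Auxiliary functions.** Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,1/4]$ and $\sigma=1$ on $[3/4,\infty)$. Define two smooth $N$-periodic functions by
$$b(x)=x-N\sigma(x-N+1)\quad(0\le x\le N),\qquad\nu(x)=\sigma(|x|)\quad(|x|\le N/2).$$
The sawtooth $b$ satisfies $b(x)=x$ on $[0,N-1]$. It also satisfies $b\ge-1$, $b'\le1$ and $|b'|,|b''|=\mathcal O(N)$ everywhere. The cutoff $\nu$ vanishes near $0$ and equals $1$ near $[1,N-1]$.

For $\lambda\in\mathbb R^m$, define
$$\chi(\lambda)=1-\sigma(8\|\lambda\|-2),\qquad f_{\rm mis}(\lambda)=\frac{\|\lambda\|^2}{1+\|\lambda\|^2},\qquad f_{\rm far}(\lambda)=\int_0^{\|\lambda\|-2\sqrt m}\sigma(x)\,dx.$$
These functions are smooth. The bump $\chi$ equals $1$ for $\|\lambda\|\le1/4$ and equals $0$ for $\|\lambda\|\ge3/8$.

**Parameters.** Let
$$\omega=(q,\zeta_1,\dots,\zeta_N,y_1,\dots,y_N),\qquad q,\zeta_j\in\mathbb R,\quad y_j\in\mathbb R^m,$$
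so that $d=1+N(m+1)$. Define the radius $R=(1+q^2+\sum_j\zeta_j^2)^{1/2}$, which does not depend on the $y_j$. The *label* and *age* of slot $j$ are
$$\lambda_j=y_j/R,\qquad x_j=\Big(\frac{\ln R}{2\ln\Lambda}-j\Big)\bmod N\ \in[0,N).$$
Each interval $[i,i+1)$, for $i=0,\dots,N-1$, contains the age of exactly one slot.

Define the weights
$$w_j=\Lambda^{-b(x_j-2)},\qquad\psi_j=\Lambda^{-2b(x_j)}.$$
The properties of $b$ give
$$\begin{aligned}w_j&\le\Lambda^{2-i}&&\text{if }x_j\in[i,i+1),&\qquad w_j&\le\Lambda^{3-N}&&\text{if }x_j\notin[1,N-1),\\ w_j&\ge\Lambda^{-1}&&\text{if }x_j\in[2,3),&\psi_j&\ge\Lambda^{-6}&&\text{if }x_j\in[0,3).\end{aligned}\tag{5}$$
For every direction $v$, we also have
$$\partial_v\ln w_j=-\tfrac12b'(x_j-2)\,\partial_v\ln R,\qquad\partial_v\ln\psi_j=-b'(x_j)\,\partial_v\ln R.\tag{6}$$

**The policy on $\mathcal S$.** There is at most one $u\in\mathcal U$ with $\|\lambda_j-u\|<1/2$. If there is one, slot $j$ acts on logits by the map $\Phi^u_{t_j}$, with duration
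$$t_j=\nu(x_j)\,w_j\,\zeta_j\,\chi(\lambda_j-u).$$
Otherwise it acts as the identity, and we set $t_j=0$. Let $z(\omega)$ be the result of applying all slots to the zero logits, in order of decreasing age. On $\mathcal S$, set $\pi_\omega=\pi^{z(\omega)}$.

The task assigned to a slot changes only where $\chi$ vanishes in a neighborhood. The order changes only when one slot passes through age $0$, where $\nu$ vanishes in a neighborhood. In both cases that slot is locally the identity. Hence $z(\omega)$ is smooth, and near any point it is a fixed composition of flows.

**The policy at the goals.** At $g_u$, use the softmax policy with logit $0$ for the actions $a\ne1$, and with logit
$$\ell_u(\omega)=q-N\ln\kappa-\Gamma R\sum_{j=1}^N\big[\psi_jf_{\rm mis}(\lambda_j-u)+f_{\rm far}(\lambda_j)\big]\tag{7}$$
for action 1.

### B.2 Smoothness and Boundedness

Write $t_{(i)}$ for the duration of the slot whose age lies in $[i,i+1)$. Lemma 2 and the chain rule give
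$$\Big\|\frac{\partial z}{\partial t_{(i)}}\Big\|_\infty\le\kappa^{i+1}.\tag{8}$$
Since $\Lambda=\kappa^2$, changing any collection of durations at rates at most $\mathrm{poly}\cdot\Lambda^{-N}$ changes $z$ at a rate at most $\mathrm{poly}\cdot\kappa^{-N}$.

**Lemma 3.** *At every $\omega$,*
$$\|\nabla t_j\|,\ \|\nabla^2t_j\|\le\mathrm{poly}\cdot w_j,\qquad\|\nabla\ell_u\|,\ \|\nabla^2\ell_u\|\le\mathrm{poly}.$$
*Moreover, the class satisfies Assumption 2 with $C=\mathrm{poly}$.*

*Proof.* Let $f$ be one of $\chi(\cdot-u)$, $f_{\rm mis}(\cdot-u)$ and $f_{\rm far}$. With $\lambda=y/R$, the function $(y,R)\mapsto Rf(y/R)$ has gradient and Hessian
$$\begin{pmatrix}\nabla f\\ f-\lambda^\top\nabla f\end{pmatrix},\qquad\frac1R\begin{pmatrix}\nabla^2f&-\nabla^2f\,\lambda\\-\lambda^\top\nabla^2f&\lambda^\top\nabla^2f\,\lambda\end{pmatrix}.$$
Both are bounded by $\mathrm{poly}$ for $R\ge1$. For $\chi$, this follows from compact support. For $f_{\rm mis}$, the first and second derivatives decay like $\|\lambda-u\|^{-3}$ and $\|\lambda-u\|^{-4}$. For $f_{\rm far}$, the function equals $\|\lambda\|$ minus a constant of order $\sqrt m$ once $\|\lambda\|\ge2\sqrt m+1$. Since $\|\nabla R\|,\|\nabla^2R\|\le1$, the function $Rf(\lambda_j)$ has first and second derivatives in $\omega$ bounded by $\mathrm{poly}$.

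For $l=1,2$, the derivatives of order $l$ of $\ln R$ and of $\zeta_j/R$ are $\mathcal O(R^{-l})$. Hence, for $l=0,1,2$, the derivatives of order $l$ of $\nu(x_j)w_j\zeta_j/R$ are at most $\mathrm{poly}\cdot w_jR^{-l}$, and those of $\psi_j$ are at most $\mathrm{poly}\cdot R^{-l}$. These two factors multiply $R\chi(\lambda_j-u)$ and $Rf_{\rm mis}(\lambda_j-u)$ respectively, each of which is at most $R$. The product rule gives the bounds on $t_j$ and $\ell_u$.

Next, fix a unit vector $v$. Let $z^{(i)}$ be the logits after the slots of age at least $i$ have acted, so that $z^{(N)}=0$ and $z^{(0)}=z$. Put $D_i=\|\partial_vz^{(i)}\|_\infty$ and $E_i=\|\partial_v^2z^{(i)}\|_\infty$. By (5), the first two derivatives of $t_{(i)}$ are at most $L\Lambda^{-i}$ for some $L=\mathrm{poly}$. Lemma 2 gives
$$D_i\le\kappa(D_{i+1}+L\Lambda^{-i}),\qquad E_i\le\kappa(E_{i+1}+L\Lambda^{-i})+\kappa(D_{i+1}+L\Lambda^{-i})^2.$$
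The first recursion yields $D_i\le2\kappa L\Lambda^{-i}$. The second then yields $E_i\le\kappa E_{i+1}+\mathrm{poly}\cdot\Lambda^{-i}$. Thus $E_0\le\mathrm{poly}\cdot\sum_i\kappa^i\Lambda^{-i}\le\mathrm{poly}$.

All logits therefore have first and second derivatives bounded by $\mathrm{poly}$, and so does their log-softmax. Finally, $z(0)=0$, $|\ell_u(0)|\le\mathrm{poly}$ and $\log|\mathcal A|\le n$. This bounds $|\log\pi_0|$. ∎

### B.3 Two Directions in Parameter Space

The first lemma moves $q$ and the products $w_j\zeta_j$ at prescribed rates while keeping all labels fixed.

**Lemma 4.** *Suppose $\|\lambda_j\|\le2\sqrt m+2$ for all $j$. Let $\dot q,\alpha_1,\dots,\alpha_N$ be real numbers with $\Xi:=|\dot q|+\sum_j|\alpha_j|/w_j\le\Lambda$. Then there is a direction $v$ with $\|v\|\le\mathrm{poly}$ and*
$$\partial_vq=\dot q,\qquad\partial_v(w_j\zeta_j)=\alpha_j,\qquad\partial_v\lambda_j=0,\qquad|\partial_v\ln R|\le2\Xi/R.$$
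*Moreover, $|\partial_vt_j|\le\mathrm{poly}\cdot\Lambda^{-N}$ for every $j$ with $\alpha_j=0$.*

*Proof.* Put
$$\xi=\frac{q\dot q+\sum_j\zeta_j\alpha_j/w_j}{R^2-\frac12\sum_jb'(x_j-2)\zeta_j^2}.$$
Since $b'\le1$, the denominator is at least $R^2/2$. Thus $|\xi|\le2\Xi/R$.

Let $v$ have components
$$\dot q,\qquad\dot\zeta_j=\alpha_j/w_j+\tfrac12b'(x_j-2)\,\xi\,\zeta_j,\qquad\dot y_j=\xi\,y_j.$$
By the choice of $\xi$, we have $q\dot q+\sum_j\zeta_j\dot\zeta_j=R^2\xi$, so $\partial_v\ln R=\xi$. This gives $\partial_v\lambda_j=0$. Together with (6), it gives $\partial_v(w_j\zeta_j)=\alpha_j$. The bound on $\|v\|$ follows from $|\zeta_j|\le R$ and $\|y_j\|\le(2\sqrt m+2)R$.

If $\alpha_j=0$, the only factor of $t_j$ that can change is $\nu(x_j)$. Hence
$$|\partial_vt_j|\le|\nu'(x_j)|\,|\xi|\,w_j|\zeta_j|\le2\Xi\,|\nu'(x_j)|\,w_j.$$
This is zero for $x_j\in[1,N-1)$. For the other ages, (5) gives the claimed bound. ∎

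The next lemma is the main step. It opens the gate of any task from any parameter, while leaving the policy on $\mathcal S$ almost unchanged.

**Lemma 5.** *For every $u\in\mathcal U$ and $\omega\in\mathbb R^d$, there is a direction $v$ with*
$$\|v\|\le\mathrm{poly},\qquad\partial_v\ell_u=1,\qquad\|\partial_vz\|_\infty\le\mathrm{poly}\cdot\kappa^{-N}.$$

*Proof.* By (8) and rescaling, it suffices to find $v$ with $\|v\|\le\mathrm{poly}$, $\partial_v\ell_u\ge1/\mathrm{poly}$, and $|\partial_vt_j|\le\mathrm{poly}\cdot\Lambda^{-N}$ for all $j$. Put
$$b_1=\sup_x|1-b'(x)|=\mathcal O(N),\qquad\eta=\frac1{4\Gamma(b_1+N)}.$$

**Case 1: some slot $j$ has $\sigma(\|\lambda_j\|-2\sqrt m)\ge\eta$.** Then $\|\lambda_j\|>2\sqrt m$. The label is at distance more than 1 from $\mathcal U$, so the slot is locally the identity.

Let $v$ move only $y_j$, with velocity $-\lambda_j/\|\lambda_j\|$. No duration changes. The term $f_{\rm mis}(\lambda_j-u)$ does not increase, because $(\lambda_j-u)^\top\lambda_j\ge0$. The term $Rf_{\rm far}(\lambda_j)$ decreases at rate at least $\eta$. Hence $\partial_v\ell_u\ge\Gamma\eta$.

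In the remaining cases we assume that Case 1 fails. Then every slot satisfies
$$\|\lambda_j\|\le2\sqrt m+1,\qquad f_{\rm far}(\lambda_j)\le\eta.\tag{9}$$
Let $o$ be the oldest slot, whose age lies in $[N-1,N)$.

**Case 2: $\psi_of_{\rm mis}(\lambda_o-u)\ge\eta$.** Put $\rho=\|\lambda_o-u\|$, so that $0<\rho\le3\sqrt m+1$. Let $v$ move only $y_o$, with velocity $(u-\lambda_o)/\rho$. The only duration that can change is $t_o$. By Lemma 3 and (5), its rate is at most $\mathrm{poly}\cdot\Lambda^{-N}$.

The gradient of $f_{\rm far}$ at $\lambda_o$ is a nonnegative multiple of $\lambda_o$, and it vanishes unless $\|\lambda_o\|>2\sqrt m\ge\|u\|$. So $f_{\rm far}(\lambda_o)$ does not increase. Therefore
$$\partial_v\ell_u\ge\Gamma\psi_o\frac{2\rho}{(1+\rho^2)^2}=\Gamma\psi_of_{\rm mis}(\lambda_o-u)\,\frac2{\rho(1+\rho^2)}\ge\frac1{\mathrm{poly}}.$$

**Case 3: $\psi_of_{\rm mis}(\lambda_o-u)<\eta$.** Apply Lemma 4 with $\dot q=1$ and all $\alpha_j=0$. This gives the required bounds on $\|v\|$ and on the durations. The labels are fixed, so (6) and (7) give
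$$\partial_v\ell_u=1-\Gamma R\,(\partial_v\ln R)\sum_j\Big[\big(1-b'(x_j)\big)\psi_jf_{\rm mis}(\lambda_j-u)+f_{\rm far}(\lambda_j)\Big].$$
The factor $1-b'(x_j)$ vanishes for $j\ne o$. Using (9) and $R\,|\partial_v\ln R|\le2$, we obtain
$$\partial_v\ell_u\ge1-2\Gamma(b_1+N)\eta=1/2.\qquad∎$$

When the gate is open, the class can also follow the flow of the task.

**Lemma 6.** *If $\ell_u(\omega)>-N\ln\kappa$, there is a direction $v'$ with*
$$\|v'\|\le\mathrm{poly},\qquad\big\|\partial_{v'}z-Q^u_{z(\omega)}\big\|_\infty\le\mathrm{poly}\cdot\kappa^{-N}.$$

*Proof.* Since $q\le R$, the hypothesis and (7) give
$$\sum_j\big[\psi_jf_{\rm mis}(\lambda_j-u)+f_{\rm far}(\lambda_j)\big]<1/\Gamma.$$
In particular, $f_{\rm far}(\lambda_j)<1$, so $\|\lambda_j\|\le2\sqrt m+2$ for all $j$.

For the three slots of age less than 3, (5) gives $f_{\rm mis}(\lambda_j-u)<1/17$, that is, $\|\lambda_j-u\|<1/4$. These slots act last, and all three run the flow of task $u$. Thus
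$$z(\omega)=\Phi^u_{t_{(0)}+t_{(1)}+t_{(2)}}\big(z^{(3)}\big),\qquad\frac{\partial z}{\partial t_{(2)}}=Q^u_{z(\omega)}.$$

Apply Lemma 4 with $\dot q=0$, with $\alpha_j=1$ for the slot of age in $[2,3)$, and with all other $\alpha_j=0$. By (5), $\Xi\le\Lambda$. For the selected slot, $\nu=\chi=1$, and neither factor changes along the resulting direction $v'$. Hence $\partial_{v'}t_{(2)}=1$. Every other duration changes at a rate at most $\mathrm{poly}\cdot\Lambda^{-N}$. The claim follows from (8). ∎

### B.4 Completing the Proof

Fix $u$ and $\omega$, and let $p=\pi_\omega(1|g_u)$. Note that $p\le e^{\ell_u(\omega)}$. Let $v$ be the direction from Lemma 5.

If $\ell_u(\omega)\le-N\ln\kappa$, take $\theta=v$. In this case $\|pQ^u_{z(\omega)}\|_\infty\le7\tau\kappa^{-N}$. Otherwise, let $v'$ be the direction from Lemma 6 and take
$$\theta=p\,v'+\big(1-p\,\partial_{v'}\ell_u\big)\,v.$$
Lemma 3 gives $|\partial_{v'}\ell_u|\le\mathrm{poly}$. In both cases, therefore,
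$$\|\theta\|\le\mathrm{poly},\qquad\partial_\theta\ell_u=1,\qquad\big\|\partial_\theta z-pQ^u_{z(\omega)}\big\|_\infty\le\mathrm{poly}\cdot\kappa^{-N}.$$

The softmax form of the policy gives
$$\phi_\omega(s,a)^\top\theta=\partial_\theta z(s,a)-\sum_{a'}\pi_\omega(a'|s)\,\partial_\theta z(s,a')\quad(s\in\mathcal S),$$
$$\phi_\omega(g_u,a)^\top\theta=\mathbf 1\{a=1\}-p.$$
Comparing with (4), we see that the compatible approximation error is zero at $g_u$. On $\mathcal S$ it is at most $(\kappa N)^{c'}\kappa^{-N}$, for an absolute constant $c'$.

Since $N\le\kappa^{\log_2N}$, this error is at most $\kappa^{-N/2}$ whenever $N\ge N_0$, for some absolute integer $N_0\ge4$. Choose $N=N_0k$. Then the error is at most $n^{-k}$, and $d=1+N(m+1)=\mathcal O(k\log K)$. Every quantity denoted by $\mathrm{poly}$ is at most $(nk)^c$ for an absolute constant $c$. Together with Lemma 3, this proves Theorem 1. ∎

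## C Sample Complexity Analysis

### C.1 Proof of Theorem 2

The policy class is the same in all tasks, so it carries no information about $u$. Let $M_\emptyset$ be the tree in which every completed word leads to the sink.

Run the algorithm for $T$ samples in $M_\emptyset$ and in each $M_u$, with the same internal randomness and the same restarts. Each sample completes at most one word, including when the algorithm chooses the sampled state. If $u$ is never completed in $M_\emptyset$, the two runs coincide and produce the same output $\hat\pi$.

By (2), $\hat\pi$ can be $1/4$-optimal in $M_u$ only if $p_{\hat\pi}(u)\ge1-e/4>1/4$. At most three words have this property. For every realization of the randomness, the algorithm therefore succeeds in at most $T+3$ tasks. Averaging over the tasks gives $1/2\le(T+3)/K$. ∎

### C.2 Proof of Theorem 3

**Lower bound.** Let $c$ be the constant in Theorem 1. Take
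$$H=\lfloor\tau/3\rfloor-1,\qquad K=\min\big\{|\mathcal A|^H,\ 2^{\lfloor d/(ck)\rfloor}\big\}.$$
For $c_0$ large enough, $K\ge16$ and $(nk)^c\le n^{2c}\le C$. The tree tasks satisfy Assumption 1 with the given $\tau$, and $n$ meets the requirements of Theorem 1.

Theorem 1 gives a class with at most $d$ parameters, which we pad with unused ones. Theorem 2 then gives $T^*\ge K/2-3\ge K/4$. This is the claimed lower bound.

**Upper bound.** For $c_0$ large enough, $\delta\le1/16$. Proposition 1 with $\epsilon=1/16$ shows that the ball of radius $48C^2$ contains a $1/8$-optimal parameter.

The policy gradient formula $\nabla_\omega J(\pi_\omega)=\mathbb E_{D_{\pi_\omega}}[A^{\pi_\omega}\phi_\omega]$ (Sutton et al., 1999) shows that $\omega\mapsto J(\pi_\omega)$ is $7\tau C$-Lipschitz. Let $\mathcal N$ be a $1/(112\tau C)$-net of the ball with $\log|\mathcal N|=\mathcal O(d\log n)$. It contains a $3/16$-optimal parameter. It therefore suffices to estimate $J(\pi_\omega)$ to within $1/32$ for every $\omega\in\mathcal N$, and to return the policy with the largest estimate.

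Divide the trajectory into blocks of $3\tau+1$ steps. If $\pi_\omega$ is used throughout a block, then by (3) the last reward has conditional mean within $1/64$ of $J(\pi_\omega)$, whatever the starting state. There are two ways to use this fact.

1. Run each policy in $\mathcal N$ for $\mathcal O(\log|\mathcal N|)$ blocks, and average the last rewards of its blocks.
2. Use uniformly random actions for $\mathcal O(|\mathcal A|^{6\tau+2}\log|\mathcal N|)$ blocks. For each $\omega$, multiply the last reward of a block by $\prod_t|\mathcal A|\,\pi_\omega(a_t|s_t)$, where the product is over that block, and average the results. Each weighted reward has the conditional mean described above and is at most $|\mathcal A|^{3\tau+1}$.

In either case, the Azuma–Hoeffding inequality and a union bound give the required accuracy with probability at least $1/2$. Choosing the cheaper method yields
$$T^*=\mathcal O\Big(\tau\log|\mathcal N|\cdot\min\big\{|\mathcal N|,\ |\mathcal A|^{6\tau+2}\big\}\Big).$$
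Taking logarithms completes the proof. ∎
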